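# One Half-Life of Probation: Prior-Free Incentive Design in Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator tests one project after another from the same firm. The firm's effort and information are hidden, no money changes hands, and the regulator never learns which projects were good. We ask what she can achieve if she also does not know the firm's costs, reward, priors, or statistical power. Our benchmark is the full-information surplus: her utility net of the firm's costs, maximized by a planner who sees the firm's information and dictates its actions.

We assume a stationary, risk-neutral firm that may request its own test levels. Null p-values are uniform, and alternative p-value densities decrease to zero, as in the one-sided z-test. In the patient limit with a common discount factor, the largest fraction of the benchmark that the regulator can guarantee herself is exactly $1/2$. If her discount rate is $r\le1$ times the firm's and she knows both, it is exactly $2^{-r}$. The protocol is a form of α-investing. For one half-life of the firm's discounting, each discovery earns either an approval or a budget for later false positives. After that, the firm's own choices asymptotically maximize the surplus. No protocol guarantees a larger fraction, even if it is told the true quality of every past project.

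## 1. Introduction

A significance threshold decides which results are accepted, and so it also influences which projects are attempted and submitted. A drug regulator who wants to account for this needs to know a good deal about the firm: what an approval is worth, what research costs, and how much the firm learns before a trial. These are the facts that the firm is least likely to share.

Repeated interaction gives the regulator an additional instrument. Anonymous (2026) introduced a sequential testing model with hidden effort and *no feedback*, meaning that project quality is never revealed. They showed that, for some parameters, withdrawing access after a denial improves on a constant threshold. Their principal knows every parameter of the agent. Their example raises the question of how far future access can replace knowledge of the agent.

We answer this question for a principal who knows only her own losses and the players' time preferences, and who is at least as patient as the agent. We let the agent request test levels, and we allow any finite sets of efforts and private signals, with arbitrary costs. The agent's technology is the same in every round. If alternative p-value densities decrease to zero, then the following hold in the patient limit.

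- One protocol induces every such agent to maximize surplus after a probation lasting one half-life of his discounting. The principal loses nothing during probation. She therefore obtains at least $1/2$ of the full-information surplus under common discounting, and $2^{-r}$ of it when her discount rate is $r$ times his (Theorem 3.1).
- These fractions are optimal, even with feedback, and even when the agent is known to be one of two types from the original model (Theorem 4.1).
- The benchmark has to account for the agent's costs. Without that deduction, no positive fraction can be guaranteed under common discounting (Proposition 4.3).

The idea is to make the agent pay in advance for his false positives by giving up approvals. The obstacle is that a principal who knows nothing cannot tell how much he needs to pay or can afford. We show that one round of probation always finances one round of efficient testing, whatever his technology.

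### 1.1. Prior work

Principal-agent testing was developed by Tetenov (2016) and Bates et al. (2022), who tie the standard of evidence to the agent's costs and rewards. Shi et al. (2024) bound the resulting false discovery rate. Shi et al. (2025) match an oracle without knowing the agent's prior, using a known power function and menus that adjust fees or rewards. Chugg et al. (2026) treat evidence that accumulates on a single project. Our principal sets no payments, does not know the power function, and must also induce effort. The closest work is Anonymous (2026), whose model we extend and whose timeouts we use.

Our statistical tools are borrowed. The wealth process follows α-investing (Foster & Stine, 2008). Estimating false positives from large p-values follows Storey (2002), in the online form used by SAFFRON (Ramdas et al., 2018). Our tail condition is the purity condition of Genovese & Wasserman (2004).

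With known distributions, linking decisions over time can give near efficiency (Radner, 1985; Jackson & Sonnenschein, 2007; Blanchard & Jaillet, 2024). Our discounted budget resembles the quotas of Frankel (2016). Guarantees for unknown environments have been obtained using money (Chassang, 2013; Carroll, 2015; Braverman et al., 2021) or audits (Dai et al., 2025). Like Chassang and Carroll, we make the agent's payoff affine in the principal's. Bergemann et al. (2023) show that a fixed quota is robustly optimal in persuasion with a known prior and an observed experiment. Here the prior is unknown and effort is hidden, so the agent's own behavior must determine his budget.

Performance bonds go back at least to Becker & Stigler (1974). The gains from unequal patience appear in Lehrer & Pauzner (1999) and Amin et al. (2013). Our contribution is a bond that needs no money, feedback, or knowledge of the agent's technology, together with the exact guarantee it yields.

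## 2. Principal-agent testing with an unknown agent

An agent's *type* consists of:

- a reward $R>0$ per approval and a submission cost $C_s\ge0$;
- finitely many efforts $e$ with costs $C_e\ge0$, at least one of them free;
- for each effort, a distribution on a finite set of private signals $z$;
- for each signal, a probability $q_z$ that the project is good ($\theta=1$), and a nonincreasing density $f_z$ on $[0,1]$, with distribution function $F_z$, for the p-value of a good project.

A null project ($\theta=0$) has a uniform p-value. The agent knows his type and the principal does not.

In each round $t=1,\dots,T$, where $T\le\infty$, the agent privately chooses an effort and sees a fresh signal $z$. He then opts in or out. If he opts in, he pays $C_s$, nature draws $\theta_t\sim\mathrm{Bernoulli}(q_z)$ and a public p-value $p_t$, and the principal approves or denies. Neither player sees $\theta_t$.

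The principal commits to a *protocol*. This is a possibly randomized approval rule that depends on the agent's submissions, p-values and messages so far. A protocol *with feedback* may also use the values of $\theta$ from earlier rounds.

The model of Anonymous (2026) has no messages and has what we call *work/shirk types*. Shirking is free and gives the prior $\mathbb Q^-$. Working costs $C_w$ and gives $\mathbb Q^+$ with probability $s$, and $\mathbb Q^-$ otherwise. There is a single alternative density $f_1$.

### 2.1. Utilities

The principal gains $\omega_1>0$ from approving a good project and loses $\omega_0>0$ from approving a null. We choose units so that $R=1$, $\omega_1=\omega$ and $\omega_0=1-\omega$.

The agent's discount factor is $\gamma$ and the principal's is $\gamma_P$. Throughout, $0<\gamma\le\gamma_P\le1$, with $\gamma_P<1$ if $T=\infty$. Let $a_t\propto\gamma^t$ and $b_t\propto\gamma_P^t$ each sum to one. With $I_t$ the approval indicator, the utilities are
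$$
U=\mathbb E\sum_t a_t\,(I_t-\text{cost}_t),\qquad V=\mathbb E\sum_t b_t\,I_t\,(\omega-\mathbf 1\{\theta_t=0\}).
$$
An *$\eta$-best response* is a strategy whose $U$ is within $\eta$ of the supremum. That supremum lies in $[0,1]$.

Put $\mu=a_1$. The *patient limit* is $\mu\to0$. Both weight sequences are nonincreasing and bounded by $\mu$. Define
$$
\rho(u)=\max\Big\{\sum_t b_tg_t:\ g_t\in[0,1],\ \sum_ta_tg_t\le u\Big\}.
$$
This function is concave and nondecreasing, and $\rho(0)=0$. Since $b_t/a_t$ is nondecreasing, the maximum is attained by filling the latest rounds first.

Under common discounting, $\rho(u)=\min(u,1)$. If $T=\infty$ and $r=\log\gamma_P/\log\gamma$, then $\rho$ linearly interpolates the points $(\gamma^j,\gamma_P^j)$. Hence $u^r-\mu\le\rho(u)\le u^r$ on $[0,1]$.

### 2.2. The benchmark

A *plan* is a possibly randomized rule for one round. It chooses an effort and, given the signal, either opts out or opts in at a level $\alpha\in[0,1]$. Its *discovery* indicator is $D=\mathbf 1\{\text{opt in},\ p\le\alpha\}$. Write
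$$
n=\mathbb ED,\qquad v=\mathbb E\big[D(\omega-\mathbf 1\{\theta=0\})\big],\qquad c=\text{expected cost}.
$$
The *full-information surplus* and the *gross optimum* are
$$
S^*=\max_{\text{plans}}\,(v-\omega c),\qquad V^*=\max_{\text{plans}}\,v.
$$
Since $f_z$ is nonincreasing, thresholds are optimal among all approval rules. These are therefore the values of a planner who sees the signal and dictates every action.

The surplus counts a cost of $R$ as the loss of one good project. We have $V^*-\omega(\max_eC_e+C_s)\le S^*\le V^*$, so the two benchmarks nearly agree when approvals are worth much more than they cost.

## 3. A protocol with one half-life of probation

Let $k$ be the first round such that $A:=a_1+\dots+a_k\ge1/2$. Fix $h\in[\mu,1]$ and put
$$
d=(\mu/h)^{1/3},\qquad \xi=\sqrt d .
$$
Thus $\mu\le d^3\le d\le\xi\le1$.

> **Approval or α-wealth**
>
> Before round 1 the agent announces $\lambda\in[0,1]$. Whenever he opts in, he requests a level. The level $\alpha_t$ equals his request if it is granted, and is $0$ if it is refused. Set
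> $$D_t=\mathbf 1\{\text{opt in},\ p_t\le\alpha_t\},\qquad Y_t=\frac{\alpha_t}{h}\mathbf 1\{\text{opt in},\ p_t>1-h\}.$$
>
> **Probation, $t\le k$.**
> - Wealth starts at $W_0=d/\mu$ and follows $W_t=W_{t-1}+\xi+\omega D_t-Y_t$.
> - A request is refused exactly when $W_{t-1}<0$.
> - A discovery is approved with probability $\lambda$, by an independent coin.
>
> **After probation, $t>k$.**
> - The agent holds the budget $B=d+(1-\lambda)\,\omega\sum_{j\le k}a_jD_j$.
> - A request is refused exactly when $\sum_{k<j<t}a_jY_j>B$.
> - Every discovery is approved.

*Figure 1. The protocol. Only discoveries are approved, and nothing depends on the agent's type.*

The charge $Y_t$ estimates the probability of a false discovery. Its bias is at most
$$
\beta(h)=\max_z\frac{1-F_z(1-h)}{h}.
$$

To see the idea, ignore noise and bias. During probation the wealth constraint forces discoveries to break even for the principal. Afterwards, each false approval costs the agent $1/\omega$ approvals forgone during probation. A plan makes $\omega n-v$ false approvals, so its net worth to him is
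$$
n-c-\frac{\omega n-v}{\omega}=\frac{v-\omega c}{\omega}.
$$
He therefore wants to maximize the surplus. Inequality (7) below shows that he can afford to.

**Theorem 3.1.** *Fix any type and any $\eta$-best response to the protocol of Figure 1. Let $v_t$ and $c_t$ be the value and cost of the plan carried out in round $t$, conditional on the past. Then*
$$
\mathbb E\sum_{t>k}a_t\big[S^*-(v_t-\omega c_t)\big]\le\beta(h)+\eta+9\xi \tag{1}
$$
*and*
$$
V\ge\rho(1/2)\,S^*-\beta(h)-4\xi-\rho(\eta+9\xi). \tag{2}
$$
*Suppose also that $f_z(p)\to0$ as $p\to1$ for every $z$. Take $h=\sqrt\mu$ and let $\mu,\eta\to0$. Then the left side of (1) tends to zero. Moreover, $\liminf V\ge S^*/2$ under common discounting, and $\liminf V\ge2^{-r}S^*$ when $T=\infty$ and $r\in(0,1]$ is fixed.*

*Proof.* We bound the agent's utility from above, with a penalty for lost surplus. We then give a strategy that nearly attains the bound with no penalty.

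**Step 1: preliminaries.** By the choice of $k$, we have $1/2<\sum_{t\ge k}a_t\le\gamma^{k-1}$. Hence $a_k=\mu\gamma^{k-1}>\mu/2$, and $ka_k\le1$ gives $k\le2/\mu$. Also
$$
\rho(1/2)\le\sum_{t\ge k}b_t\le\mu+\sum_{t>k}b_t. \tag{3}
$$

For a plan, define $Y$ as in Figure 1. Put $X=\omega D-Y$, $y=\mathbb EY$ and $x=\mathbb EX=\omega n-y$. Given a submission with signal $z$ and level $\alpha$, the mean of $Y$ is
$$
\alpha(1-q_z)+\alpha q_z\frac{1-F_z(1-h)}h .
$$
The first term is the probability of a false discovery, so
$$
v-\beta(h)\le x\le v.
$$
All p-value densities are nonincreasing, so $p>1-h$ has probability at most $h$. Thus $\mathbb EY^2\le1/h$ and $\mathbb EX^2\le2/h$.

Let $K$ be the set of triples $(n,x,c)$ of plans. Deterministic plans are parametrized by finitely many cubes, on each of which the triple is continuous. The set $K$ is the convex hull of their triples, so it is compact and convex. It contains the origin. Define
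$$
S_h=\max_K\,(x-\omega c),\qquad \Pi=\max\{n-c:\ (n,x,c)\in K,\ x\ge-\xi\}.
$$
Then $0\le S_h\le\omega$, $S_h\ge S^*-\beta(h)$ and $0\le\Pi\le1$. Put
$$
\bar U=A\,\Pi+(1-A)\,S_h/\omega .
$$

**Step 2: two pathwise bounds.** Wealth falls by at most $1/h$ in a round, and it cannot fall while negative. So $W_t\ge-1/h$ for all $t\le k$. With $X_t=\omega D_t-Y_t$, this gives
$$
\sum_{j\le t}(X_j+\xi)=W_t-W_0\ge-\frac1h-\frac d\mu\ge-\frac{2d}\mu .
$$
Both weight sequences are nonincreasing and at most $\mu$. Summation by parts therefore yields
$$
\sum_{t\le k}a_t(X_t+\xi)\ge-2d,\qquad\sum_{t\le k}b_t(X_t+\xi)\ge-2d. \tag{4}
$$
After probation the budget is overshot by at most $\mu/h\le d$, so
$$
\sum_{t>k}a_tY_t\le2d+(1-\lambda)\,\omega\sum_{t\le k}a_tD_t. \tag{5}
$$

**Step 3: an upper bound for every strategy.** Condition on everything before round $t$, including $\lambda$ and the agent's private history. His behavior in round $t$, with refused requests replaced by level $0$, is then a plan. Denote its characteristics by $n_t,x_t,y_t,v_t,c_t$, and put $\Delta_t=S_h-(x_t-\omega c_t)\ge0$. We have
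$$
U=\mathbb E\sum_{t\le k}a_t(\lambda n_t-c_t)+\mathbb E\sum_{t>k}a_t(n_t-c_t).
$$
Substitute $n_t=(x_t+y_t)/\omega$ in the second sum, and take expectations in (5). The terms in $\lambda$ cancel, leaving
$$
U\le\mathbb E\sum_{t\le k}a_t(n_t-c_t)+\frac1\omega\,\mathbb E\sum_{t>k}a_t(S_h-\Delta_t)+\frac{2d}\omega .
$$

The average $(\bar n,\bar x,\bar c)=A^{-1}\mathbb E\sum_{t\le k}a_t(n_t,x_t,c_t)$ lies in $K$. By (4), $\bar x\ge-\xi-2d/A$. Multiplying this point by $\xi/(\xi+2d/A)$ gives a point of $K$ that is feasible in the definition of $\Pi$. Hence
$$
A(\bar n-\bar c)\le A\Pi+2d/\xi=A\Pi+2\xi .
$$
We conclude that
$$
U\le\bar U-\frac1\omega\,\mathbb E\sum_{t>k}a_t\Delta_t+2\xi+\frac{2d}\omega. \tag{6}
$$

**Step 4: the efficient plan is affordable.** Take a plan attaining $\Pi$, marked by the subscript $\circ$, and a plan attaining $S_h$, marked by $*$. Since $S_h\ge0$, we have $x_*\ge\omega c_*\ge0$. In particular, plan $*$ is feasible in the definition of $\Pi$. Therefore
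$$
y_*=\omega n_*-x_*\ \le\ \omega(n_*-c_*)\ \le\ \omega\Pi\ \le\ \omega n_\circ. \tag{7}
$$
Because $A\ge1-A$, there is a $\lambda\in[0,1]$ with
$$
(1-\lambda)\,\omega A\,n_\circ=(1-A)\,y_*. \tag{8}
$$

Let the agent announce this $\lambda$, follow plan $\circ$ during probation, and follow plan $*$ afterwards. He does so independently across rounds and regardless of refusals. If all requests were granted, his utility would be
$$
A(\lambda n_\circ-c_\circ)+(1-A)(n_*-c_*)=A\Pi+(1-A)\Big(n_*-c_*-\frac{y_*}\omega\Big)=\bar U .
$$

Let $\tilde D_t,\tilde Y_t,\tilde X_t$ be computed from the requested levels. They are independent across rounds. Since $x_\circ+\xi\ge0$, induction on $t$ shows that no request is refused if both
$$
\min_{t\le k}\sum_{j\le t}(\tilde X_j-x_\circ)\ge-\frac d\mu
\quad\text{and}\quad
\sum_{t>k}a_t\tilde Y_t-(1-\lambda)\,\omega\sum_{t\le k}a_t\tilde D_t\le d .
$$
By Kolmogorov's maximal inequality, the first condition fails with probability at most
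$$
k\cdot\frac2h\cdot\frac{\mu^2}{d^2}\le\frac{4\mu}{hd^2}=4d.
$$
The left side of the second has mean zero by (8), and variance at most $\sum_ta_t^2/h\le d^3$. By Chebyshev's inequality, it fails with probability at most $d$.

Refusals do not change this strategy's costs, and weighted approvals lie in $[0,1]$. The strategy therefore earns at least $\bar U-5d$.

**Step 5: conclusion.** An $\eta$-best response has $U\ge\bar U-5d-\eta$. Comparing with (6), and using $\omega\le1$ and $d\le\xi$, gives
$$
\mathbb E\sum_{t>k}a_t\Delta_t\le\eta+9\xi. \tag{9}
$$
Since $S^*-(v_t-\omega c_t)\le\beta(h)+\Delta_t$, this proves (1).

By (4), the principal's utility from probation is
$$
\mathbb E\Big[\lambda\sum_{t\le k}b_tv_t\Big]\ge\mathbb E\Big[\lambda\sum_{t\le k}b_tX_t\Big]\ge-\xi-2d\ge-3\xi .
$$
For $t>k$ we have both $v_t\ge x_t\ge S_h-\Delta_t$ and $v_t\ge\omega-1\ge S_h-1$. Thus $\mathbb Ev_t\ge S_h-g_t$, where $g_t=\mathbb E\min(\Delta_t,1)$. By (9) and the definition of $\rho$, we have $\sum_{t>k}b_tg_t\le\rho(\eta+9\xi)$. Together with (3), this gives
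$$
V\ge(\rho(1/2)-\mu)\,S_h-\rho(\eta+9\xi)-3\xi,
$$
which implies (2).

Finally, $h=\sqrt\mu$ gives $\xi=\mu^{1/12}\to0$, and the tail condition gives $\beta(h)\le\max_zf_z(1-h)\to0$. The limits follow from the formulas for $\rho$ in Section 2.1. □

In the main example of Anonymous (2026), the agent knows the quality of his project. The two policies studied there approve a good project with probability at most $F_1(\alpha^*)$, the power at the best constant threshold. After probation, our protocol approaches the outcome in which the agent always works and exactly the good projects are approved.

**Corollary 3.2.** *Consider a work/shirk type with $\theta=1$ under $\mathbb Q^+$, $\theta=0$ under $\mathbb Q^-$, $s>0$, and $\kappa:=C_w/s+C_s<1$. Let $n_t^+$ and $n_t^-$ be the probabilities of a true and a false approval in round $t$ under an $\eta$-best response to Figure 1. Then*
$$
\sum_{t>k}a_t\big[\omega(s-n_t^+)+(1-\omega)n_t^-\big]\le\frac{\beta(h)+\eta+9\xi}{1-\kappa}.
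$$

*Proof.* Working and submitting only successes, at level $1$, shows that $S^*\ge\omega s(1-\kappa)$. A true approval requires successful work and a submission, so $n_t^+\le s$ and $\mathbb Ec_t\ge\kappa n_t^+$. The expected bracket in (1) is therefore at least $\omega(1-\kappa)(s-n_t^+)+(1-\omega)n_t^-$. □

Under common discounting, the principal need not know the discount factor either.

**Corollary 3.3.** *Build the protocol for $m$ undiscounted rounds, so that $\mu=1/m$, and restart it every $m$ rounds forever. For any common discount factor $\gamma<1$, any type and any $\eta$-best response,*
$$
V\ge S^*/2-\beta(h)-13\xi-\eta-(5+\eta)(\gamma^{-m}-1).
$$

*Proof.* Put $\zeta=\gamma^{-m}-1$. Behavior in one block is a strategy in the $m$-round game, with earlier history serving as private randomization. Let $U_1,V_1,C_1$ be its utilities and expected cost under uniform weights. Let $U_\gamma,V_\gamma,C_\gamma$ be the same quantities under discount weights normalized within the block.

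The two sets of weights are within a factor $1+\zeta$ of each other. Hence
$$
V_\gamma\ge V_1-\zeta,\qquad U_1\ge U_\gamma-\zeta(1+C_\gamma),\qquad U_\gamma\ge U_1-\zeta(1+C_1).
$$
A strategy with $U_1\ge0$ has $C_1\le1$, so $\sup U_1\le\sup U_\gamma+2\zeta$. Applying (2) with slack $\sup U_1-U_1$ gives
$$
V_\gamma\ge S^*/2-\beta(h)-13\xi-(\sup U_\gamma-U_\gamma)-\zeta(4+C_\gamma).
$$
Now average over blocks with their discount weights. The agent could repeat any block strategy, so the average of $\sup U_\gamma-U_\gamma$ is at most $\eta$. His utility is at least $-\eta$, so the average of $C_\gamma$ is at most $1+\eta$. □

### 3.1. The tail assumption

Bounds (1) and (2) hold for every type. The following condition makes their bias term vanish.

**Assumption 3.4.** For every signal $z$, $f_z(p)\to0$ as $p\to1$.

Some such condition is needed. Suppose $f_z\equiv1$, and compare an agent whose projects are all good with one whose projects are all null, at equal costs. Without feedback they face the same game and have the same best responses. Any gain from the first comes with a proportional loss from the second.

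The assumption holds for standard one-sided tests.

**Proposition 3.5.** *Suppose a statistic $Z$ has a null density $g_0>0$ on $\mathbb R$, with distribution function $G_0$, and an alternative density $e^{\vartheta x-\psi(\vartheta)}g_0(x)$ with $\vartheta>0$. Then the alternative density of $p=1-G_0(Z)$ is decreasing and tends to zero as $p\to1$.*

*Proof.* That density is the likelihood ratio $\exp\{\vartheta G_0^{-1}(1-p)-\psi(\vartheta)\}$, and $G_0^{-1}(1-p)$ decreases to $-\infty$. □

The principal does not need to know $\vartheta$, which may vary with the agent's signal.

## 4. Limits on every protocol

We now allow arbitrary messages and feedback, and the protocol may be tailored to the types constructed below.

The obstruction involves two agents. One has many projects that are barely worth approving. The other has a few excellent projects among many slightly harmful ones. He can imitate the first by pooling them, much as a sender does in Bayesian persuasion (Kamenica & Gentzkow, 2011). The principal wants to approve nearly everything from the first agent and almost nothing from the second, but she must give the second about as many approvals.

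**Theorem 4.1.** *For every $\omega\in(0,1)$ and $\varepsilon>0$ there is a $\sigma>0$ with the following property. Let $f_1$ be nonincreasing with $\int_0^1|f_1-1|\le\sigma$, let $C_w\le\sigma$, and let $C_s=0$. There are two work/shirk types with these parameters and with $S^*>0$ such that, for every horizon and pair of discount factors, every protocol with feedback, and all $\sigma$-best responses, at least one of the two has*
$$
V\le\big(\rho(1/2)+\varepsilon\big)S^*.
$$

*Proof.* Take $s\in(0,1)$ small, with $(1+s)\omega\le1$, and put $\sigma=s^3\omega$.

- Type $L$ has $q=1-\omega+s^2\omega$ under both priors.
- Type $H$ succeeds with probability $s$. It has $q=1$ under $\mathbb Q^+$ and $q=1-\omega-s\omega$ under $\mathbb Q^-$.

Approving everything without work shows that $S_L^*\ge s^2\omega$. Working and approving only successes shows that $S_H^*\ge s\omega-\sigma=s\omega(1-s^2)$.

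Let $n_t^L$ and $n_t^H$ be the unconditional approval probabilities. Given the past, the signal and the players' randomization, approval is a function of $p_t$. Its probability therefore differs by at most $\sigma$ between $\theta_t=0$ and $\theta_t=1$. It follows that the principal's expected gain in round $t$ is at most $\sigma+\mathbb E[(q_z-1+\omega)I_t]$.

For type $H$, we have $q_z-1+\omega=\omega[(1+s)\mathbf 1\{\text{success}\}-s]$, and success has probability at most $s$. Hence
$$
V_L\le\sigma+s^2\omega\sum_tb_tn_t^L,\qquad V_H\le\sigma+s\omega\Big(s+\sum_tb_t(1-n_t^H)\Big). \tag{10}
$$

Suppose $H$ works in every round and ignores his signal. His projects are then independently good with probability
$$
s+(1-s)(1-\omega-s\omega)=1-\omega+s^2\omega,
$$
exactly as for $L$. By simulating $L$'s strategy, he reproduces the joint law of all messages, submissions, p-values and qualities, at cost at most $\sigma$. His actual strategy is a $\sigma$-best response, so
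$$
\sum_ta_tn_t^H\ge\sum_ta_tn_t^L-2\sigma. \tag{11}
$$

Thus one of the sequences $(n_t^L)$ and $(1-n_t^H)$ has $a$-weighted sum at most $1/2+\sigma$. Its $b$-weighted sum is at most $\rho(1/2+\sigma)$, which by concavity is at most $\rho(1/2)+2\sigma$. By (10), the corresponding type has
$$
\frac V{S^*}\le\frac{\rho(1/2)+2\sigma+s+s^2}{1-s^2}.
$$
Since $\rho(1/2)\le1$, this is at most $\rho(1/2)+\varepsilon$ for $s$ small enough, uniformly in the horizon and discount factors. □

A z-test with a small effect satisfies both the hypothesis of Theorem 4.1 and Assumption 3.4. The two types do not depend on patience. Theorems 3.1 and 4.1 therefore identify $1/2$ and $2^{-r}$ as the exact limiting guarantees over types satisfying Assumption 3.4.

Theorem 4.1 uses weak tests. Some loss remains even when the test is powerful and known.

**Proposition 4.2.** *Let $f_1$ be nonincreasing and positive on $(0,1)$. There are a $\sigma>0$ and two work/shirk types with this $f_1$, $C_w=\sigma$ and $C_s=0$ for which the following holds. Under any common discounting, any protocol with feedback and any $\sigma$-best responses, one of the two has $V\le S^*-\sigma$.*

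*Proof.* Let both priors of $L$ be $\mathrm{Bernoulli}(q)$. Let $H$ succeed with probability $q$, with $\theta=1$ exactly on success. Write $N_L$ and $N_H$ for their weighted approval rates. As in (11), $N_H\ge N_L-2\sigma$.

Let $J=\{p:\omega qf_1(p)<2(1-\omega)(1-q)\}$. Under $L$, a p-value falls in $J$ with probability at most $2(1-q)|J|/\omega$. Since $|J|\to0$ as $q\to1$, we can fix $q<1$ making this at most $(1-q)/2$.

Outside $J$, the posterior gain from approval is at least $g:=\omega(1-\omega)/2$. Regarding p-values as drawn for unsubmitted projects too, we obtain
$$
V_L^*-V_L\ge g\Big(1-\frac{1-q}2-N_L\Big).
$$
Type $H$ has false approval rate at least $(N_H-q)_+$, so $V_H^*-V_H\ge g(N_H-q)$.

The two losses sum to at least $g((1-q)/2-2\sigma)$, which exceeds $4\sigma$ for small $\sigma$. One type therefore has $V\le V^*-2\sigma\le S^*-\sigma$. □

Finally, we justify deducting costs in the benchmark.

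**Proposition 4.3.** *Assume common discounting and allow feedback.*

*(a) For any $C_w\in(0,1)$ and $\varepsilon>0$, there is a finite family of work/shirk types with $C_s=0$ that satisfy Assumption 3.4. For each of them, $V^*>0$ is attained by a plan that is profitable for the agent. Yet for every horizon, discount factor and protocol, and all $(C_w\varepsilon/4)$-best responses, one of them has $V<\varepsilon V^*$.*

*(b) If $0<\omega'<\omega(1-\omega)$, there is a work/shirk type with $\max_{\text{plans}}(v-\omega'c)>0$ for which every protocol and every $\eta$-best response give $V\le\eta$.*

*Proof.* (a) Fix $\ell\in(C_w,1)$ and let $f_1$ be uniform on $[0,\ell]$. Let $\theta=1$ under $\mathbb Q^+$. Under $\mathbb Q^-$, choose $q$ with $\omega q/\ell=(1-\omega)(1-q)$. Approving a $\mathbb Q^-$ project then has expected gain zero when $p\le\ell$, and negative expected gain otherwise.

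Type $j\in\{1,\dots,m\}$ succeeds with probability $s_j=2^{j-m}$. It has $V_j^*=\omega s_j$. This is attained by always working and submitting at level $\ell$, which earns the agent at least $\ell-C_w>0$.

If $V_j\ge\varepsilon V_j^*$, then type $j$ works with weighted frequency at least $\varepsilon$. Type $j+1$ can imitate him by working with probability $1/2$ whenever he would work, which saves at least $C_w\varepsilon/2$. So the optimal utility of type $j+1$ exceeds that of type $j$ by at least $C_w\varepsilon/4$. Optimal utilities lie in $[0,1]$, so this cannot hold for all $j<m$ once $m>1+4/(C_w\varepsilon)$.

(b) Let work always give a good project and shirking a null. Take $C_s=0$ and $C_w=1/(1-\omega)$. Then $\max(v-\omega'c)\ge\omega-\omega'C_w>0$.

Let $N^+$ and $N^-$ be the weighted rates of true and false approvals. We have
$$
-\eta\le U\le N^++N^--C_wN^+=-\frac V{1-\omega},
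$$
so $V\le\eta$. □

By (b), the weight on costs in $S^*$ cannot be reduced below $1-\omega$ times its value. This factor is close to one when false approvals are very costly.

## 5. Discussion

For patient players, future access can replace both observation of the agent and knowledge of his technology. The worst-case price is one half-life of the agent's discounting. A regulator who discounts at 3% and faces a firm that discounts at 12% can guarantee $2^{-1/4}\approx84\%$ of the full-information surplus when projects are frequent enough. Learning the true quality of past projects would not improve this worst-case fraction.

The result also gives α-wealth a second role. In online testing it is a device for error control. Here it is a currency that the agent buys with approvals, at a price that makes him bear the harm from false positives.

Several questions remain open. Our error terms vanish slowly, and we have not optimized them. For a known, powerful test, Proposition 4.2 shows that the best fraction is below one but does not determine it. We have not treated agents who are more patient than the principal, whose technology changes over time, or who can manipulate null p-values.

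## Impact Statement

This work is theoretical. During probation the protocol withholds some discoveries at random and requires only that approvals break even on average. Both features would need ethical scrutiny before any use in medical regulation.
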